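# The Breakdown Probability of Route-Based Expected Residual Minimization for Traffic Equilibrium under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Expected residual minimization (ERM) is meant to produce one flow pattern that stays close to the random equilibria of a traffic network. We ask whether it does so when a single scenario has probability $1-\varepsilon$. For networks with one origin-destination pair, $N$ routes and bounded separable travel times, we consider all residuals that are sums of terms involving at most $s$ route costs each. Every NCP function gives $s=1$. We prove that, in the worst case over networks, the largest $\varepsilon$ that such a residual can tolerate has order $\min\{1,s^2/N\}$. The impossibility result allows arbitrary weights, auxiliary variables and risk-averse objectives. For continuous NCP functions that are monotone in the cost violation, an event of probability $2^{1-k}$ can drive every ERM solution away from the likely equilibrium on a network with $6k+3$ links. For the min function, with bounded nonconstant demands, positive costs and enough routes, we solve ERM in closed form: it splits the flow equally among the routes, whatever their costs. For separable travel times, a convex formulation gives any reliability below one, with an error bound that does not involve $N$.

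**Keywords** Stochastic nonlinear complementarity problem · Expected residual minimization · Traffic equilibrium under uncertainty · NCP function · Breakdown probability

## 1 Introduction

The subject of this paper is the stochastic nonlinear complementarity problem (SNCP)

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0,\qquad \omega\in\Omega, \tag{1}$$

that describes the traffic equilibrium problem (TEP) under uncertainty. Here

$$x=\begin{pmatrix}h\\u\end{pmatrix},\qquad F(x,\omega)=\begin{pmatrix}C(h,\omega)-\Gamma^Tu\\ \Gamma h-d(\omega)\end{pmatrix}. \tag{2}$$

The vectors $h$ and $C$ contain the route flows and route costs. The vectors $u$ and $d$ contain the least costs and demands of the origin-destination (OD) pairs, and $\Gamma$ is the OD pair-route incidence matrix.

Usually no $x$ solves (1) in all scenarios. The *expected value* (EV) formulation [1] replaces $F$ by its mean. The *expected residual minimization* (ERM) formulation [2] is

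$$\min_{x\in\mathbb R^n_+} f(x):=E\Big[\sum_{j=1}^n\phi(x_j,F_j(x,\omega))^2\Big], \tag{3}$$

where $\phi$ is an NCP function: it vanishes exactly when its arguments are nonnegative and have product zero. Standard choices, with $0<\lambda<1$, are

$$\phi_1=\min(a,b),\qquad \phi_2=a+b-\sqrt{a^2+b^2},\qquad \phi_3=\lambda\phi_2+(1-\lambda)a_+b_+.$$

Zhang and Chen [3] applied (3) to (2) in order to obtain a reliable flow pattern near the scenario equilibria. They interpreted its solution as the most likely equilibrium, proved that a solution exists, and observed in experiments that it meets the demand much more often than the EV solution. The model was developed further in [4]. Error bounds supporting the robustness of ERM were given in [5] for monotone linear problems and in [6] for a class of nonlinear problems. Their constants depend on the problem, so they leave open what happens as the network grows, and whether the choice of $\phi$ matters.

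We apply a weak test. If one scenario has probability at least $1-\varepsilon$, a formulation should return nearly an equilibrium of that scenario. Our results are as follows.

(i) Consider one OD pair, $N$ routes and bounded separable travel times. Allow any residual that is a sum of terms involving at most $s$ route costs each, even one designed for the given network. In the worst case over networks, the largest tolerable $\varepsilon$ lies between
$$\frac{s^2}{N+2s^2}\quad\text{and}\quad\frac{13s^2}{N}$$
(Corollary 2.1). Thus no NCP function passes the test for a fixed $\varepsilon$ on all networks. A residual that passes must couple on the order of $\sqrt N$ routes.

(ii) The network used in (i) is large, and failure there means that some solution is wrong or that none exists. For continuous NCP functions that are monotone in the cost violation, we show more. *Every* solution is wrong on an affine instance with $6k+3$ links and $\varepsilon=2^{1-k}$, where the EV solution has error $O(\varepsilon)$ (Theorem 3.1).

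(iii) If the demands are nonconstant and every OD pair has enough routes, the model of [3] with $\phi_1$ has an explicit solution that ignores the travel costs (Theorem 3.2). The functions $\phi_2$ and $\phi_3$ also spread the flow thinly (Corollary 3.1).

The rare scenarios in (i) and (ii) make some routes faster. This is necessary for a result about all NCP functions, as Proposition 4.1 shows. Result (iii) needs no such scenario.

Residuals based on gap functions were used in [7, 8] to obtain convex ERM problems. A gap function over the feasible flows couples all routes, so our results give a separate reason to use one. Sensitivity to the enumeration of routes is familiar from logit assignment [9], and breakdown bounds inversely proportional to the dimension are known for multivariate M-estimators [10]. The order $s^2/N$ comes from polynomial approximation of the OR function [11, 12], and Lemma 2.1 adapts a construction of Špalek [13]. The averaging step in Theorem 2.1 is related to the convex level set argument for scoring functions [14]. To our knowledge, no lower bound on the failure of ERM that covers all NCP functions was known.

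Section 2 proves (i). Section 3 treats NCP functions and proves (ii) and (iii). Section 4 evaluates formulations whose error bounds do not involve the number of routes.

We write $\mathcal R_i$ for the set of available routes of OD pair $i$, and put $N_i=|\mathcal R_i|$ and $H_i=(\Gamma h)_i$. The index $i$ is dropped when there is one OD pair. For a set $T$ of routes, $\mathbf 1_T$ is its indicator vector and $h(T)=\sum_{r\in T}h_r$. The vector of ones is $\mathbf 1$. Travel times are *separable* if each route cost is the sum of its link times, and the time $t_a(v_a,\omega)$ on link $a$ is a nonnegative, continuous, nondecreasing function of the flow $v_a$ on that link. The *reliability* of $h$ is $\mathcal P\{\Gamma h\ge d(\omega)\}$. All traffic problems below satisfy the following assumption.

**Assumption A1** The costs are continuous in $h$, and the data are measurable in $\omega$. There are constants $c_i>0$ and $\bar d_i$ such that $C_r(h,\omega)\ge c_i$ for $r\in\mathcal R_i$, and $0\le d_i(\omega)\le\bar d_i$.

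**Remark 1.1** Under A1, every scenario has an equilibrium [15]. Every equilibrium satisfies $\Gamma h=d(\omega)$, because $H_i>0$ forces $u_i\ge c_i>0$.

## 2 Breakdown Probability of ERM

In this section there is one OD pair, with $N$ routes and a deterministic demand $d$. We measure the violation of the equilibrium conditions by

$$G(h,\omega)=\sum_r h_r\Big(C_r(h,\omega)-\min_{r'}C_{r'}(h,\omega)\Big)+|H-d|.$$

It vanishes exactly at the equilibrium flows of scenario $\omega$.

### 2.1 Formulations of Order $s$

**Definition 2.1** Let $s\ge1$ be an integer. A *formulation of order $s$* is a problem

$$\min_{x\in X} f(x):=\mathcal M\big[L\big(x,C(h(x),\omega)\big)\big],\qquad L(x,c)=\sum_{|S|\le s}L_S(x,c_S). \tag{4}$$

Here $X$ is any set, $h:X\to\mathbb R^N_+$ is any map, and $S$ runs over sets of routes. The functions $L_S$ take values in $\mathbb R\cup\{+\infty\}$. These objects may depend on the network and on $d$, but not on the travel times. The functional $\mathcal M$ satisfies $\mathcal M\ge E$ and assigns to each constant its own value. A *solution* is a global minimizer with finite value.

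Problem (3) has order 1 for every $\phi$, even with a different function and weight for each route. So do formulations with componentwise recourse penalties, as in [16]. Quadratic forms in the NCP residuals have order 2, as does Smith's route-swapping function [17]. The functional $\mathcal M$ may be the expectation, the conditional value-at-risk or the worst case. The definition does not cover EV, or residuals that read the link times separately.

**Definition 2.2** An instance is *admissible* if $\Omega$ is finite, $d=6$, the travel times are separable, and $1\le C_r(h,\omega)\le24$ whenever $H\le7$.

A formulation *tolerates $\varepsilon$ with accuracy $\delta$* if the following holds on every admissible instance having a scenario $\omega_0$ of probability at least $1-\varepsilon$: a solution exists, and all solutions satisfy $G(h(x),\omega_0)\le\delta$.

The *breakdown probability* $\varepsilon_s(N)$ is the supremum of those $\varepsilon\in[0,1]$ such that, for every network with $N$ routes and every $\delta>0$, some formulation of order $s$ tolerates $\varepsilon$ with accuracy $\delta$.

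The bounds on the costs prevent a rare scenario from causing failure merely by being extreme.

For $s=1$, the obstruction is simple to describe. A sum over routes cannot distinguish $g$ routes that are all cheap with probability $1/g$ from one cheap route chosen at random among them. A flow that avoids these routes can be an equilibrium almost always in the first situation, but never in the second. The next lemma extends this observation to every $s$.

**Lemma 2.1** *Let $A$ be a set with $g\ge2s^2$ elements. There are distributions $\mu$ and $\nu$ for a random subset $Z\subseteq A$ such that*

$$\mu\{Z\ne\emptyset\}<\frac{5s^2}{2(g+1)},\qquad \nu\{Z\ne\emptyset\}=1,$$

*and $Z\cap S$ has the same law under $\mu$ and $\nu$ whenever $S\subseteq A$ and $|S|\le s$.*

*Proof* Let $\kappa=\lfloor g/s^2\rfloor\ge2$. Consider the $s+2$ nodes

$$0<1<\kappa<4\kappa<\dots<s^2\kappa,$$

and give node $z$ the weight $w_z=\prod_{z'\ne z}|z-z'|^{-1}$. Let $J_0$ consist of $0$ and the nodes $\kappa j^2$ with $j$ odd. Let $J_1$ contain the other nodes. These two sets alternate along the list. A divided difference of order $s+1$ annihilates every polynomial $q$ of degree at most $s$, so

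$$\sum_{z\in J_0}w_zq(z)=\sum_{z\in J_1}w_zq(z). \tag{5}$$

In particular, $J_0$ and $J_1$ have equal total weight.

Under $\mu$, choose $z\in J_0$ with probability proportional to $w_z$, and then choose a uniform subset of size $z$. Define $\nu$ in the same way from $J_1$. Given $z$, the probability that $Z\cap S$ equals a specified subset of $S$ with $a$ elements is

$$\frac{(z)_a\,(g-z)_{|S|-a}}{(g)_{|S|}},$$

where $(z)_a$ is the falling factorial. This is a polynomial in $z$ of degree at most $s$. Hence (5) gives equality of the laws.

Finally,

$$w_0=\frac1{\kappa^s(s!)^2},\qquad w_{\kappa j^2}=\frac{2}{(\kappa j^2-1)\kappa^s(s-j)!(s+j)!}\le\frac{2w_0}{(\kappa-1)j^2}.$$

Since $\sum_{j\text{ odd}}j^{-2}<5/4$, the nonzero nodes of $J_0$ have total weight less than $5w_0/(2\kappa-2)$. Therefore $\mu\{Z\ne\emptyset\}<5/(2\kappa+3)$. The claim follows from $(\kappa+1)s^2\ge g+1$. □

### 2.2 A Family of Traffic Problems

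We now realize both situations in one traffic problem, at different flows.

The network $U_N$ consists of $2^N$ stages in series, one for each $T\subseteq\{1,\dots,N\}$. Each stage has two parallel links. Route $r$ takes the upper link of stage $T$ if $r\in T$, and the lower link otherwise. These $N$ routes are the available ones. All lower links have time zero. A time function $\psi$ on the upper link of stage $T$ contributes the vector

$$[T,\psi]:=\psi(h(T))\,\mathbf 1_T$$

to the route costs.

Fix five disjoint sets $A_\ell$ of $g=\lfloor N/5\rfloor$ routes, indexed modulo 5. A *state* is a tuple $\sigma=(\ell;P_1,P_2,P_3)$ with $\emptyset\ne P_j\subseteq A_{\ell+j}$. It prescribes flow $j$ on $P_j$ and no flow elsewhere. Its *spare set* is $A_{\ell+4}$. Define

$$e_\sigma(h)=\sum_{j=1}^3|h(P_j)-j|+\sum_{r\notin P_1\cup P_2\cup P_3}h_r,\qquad B_\sigma=\{h\ge0:e_\sigma(h)\le\tfrac13\}.$$

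For a subset $Y$ of the spare set, put

$$c^{\sigma,Y}(h)=13\cdot\mathbf 1+\sum_{j=1}^3(h(P_j)-j)\mathbf 1_{P_j}-12\cdot\mathbf 1_Y. \tag{6}$$

If $Y\ne\emptyset$, the *successor* of $(\sigma,Y)$ is the state $\tau=(\ell+1;P_2,P_3,Y)$. Its spare set is $A_\ell$. The sets $B_\sigma$ and $B_\tau$ are disjoint, since $h(Y)\le1/3$ on the first and $h(Y)\ge8/3$ on the second.

**Lemma 2.2** *Let $\tau$ be the successor of $(\sigma,Y)$, and let $Z$ be any subset of the spare set of $\tau$. There are separable travel times on $U_N$ whose route costs satisfy*

$$C=c^{\sigma,Y}\ \text{ on }B_\sigma,\qquad C=c^{\tau,Z}\ \text{ on }B_\tau,$$

*and $1\le C_r(h)\le24$ whenever $H\le7$.*

*Proof* The sets $Z,P_1,P_2,P_3,Y$ are pairwise disjoint. Let

$$\pi(v)=(v-\tfrac12)_+,\qquad \chi_j(v)=\min\{1,(3(v-j)-1)_+\}.$$

The ramp $\chi_j$ equals 0 for $v\le j+\frac13$ and 1 for $v\ge j+\frac23$. With $\alpha_1=\frac12$ and $\alpha_2=\alpha_3=1$, set

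$$\begin{aligned}C(h)={}&b+[Y,\pi+\chi_0]+2\sum_{1\le j<k\le3}[Y\cup P_j\cup P_k,\chi_{j+k}]\\&+\sum_{j=1}^3\Big([P_j,\pi]+\alpha_j[Y\cup P_j,\chi_j]+4[Z\cup P_j,\chi_{j-1}]\Big),\end{aligned}$$

where

$$b=13\cdot\mathbf 1-12\cdot\mathbf 1_{Y\cup Z}-\sum_{j=1}^3(j+\tfrac72)\mathbf 1_{P_j}\ \ge\ \mathbf 1.$$

The constant $b_r$ is placed on the upper link of stage $\{r\}$, and functions assigned to the same link are added. The resulting times are separable. When $H\le7$, the costs are at most 17 on $Y$, at most 24 on each $P_j$, and at most 13 elsewhere.

On $B_\sigma$ and $B_\tau$, each flow $h(T)$ below is within $1/3$ of the value prescribed by the state. This determines all the ramps.

| $T$ | flow in $\sigma$ | flow in $\tau$ | ramp on $B_\sigma$ | ramp on $B_\tau$ |
|---|---|---|---|---|
| $Y$ | $0$ | $3$ | 0 | 1 |
| $Y\cup P_j$ | $j$ | $j+2$ | 0 | 1 |
| $Y\cup P_j\cup P_k$ | $j+k$ | $j+k+1$ | 0 | 1 |
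| $Z\cup P_j$ | $j$ | $j-1$ | 1 | 0 |

Substitution gives the following route costs.

| route in | cost on $B_\sigma$ | cost on $B_\tau$ |
|---|---|---|
| $P_1$ | $12+h(P_1)$ | $13$ |
| $P_2$ | $11+h(P_2)$ | $12+h(P_2)$ |
| $P_3$ | $10+h(P_3)$ | $11+h(P_3)$ |
| $Y$ | $1$ | $10+h(Y)$ |
| $Z$ | $13$ | $1$ |

All other routes cost 13. These are the values required by (6). □

### 2.3 Upper and Lower Bounds

**Theorem 2.1** *Let $N\ge10s^2$. For every formulation of order $s$ on $U_N$, there is an admissible instance with a scenario $\omega_0$ of probability greater than $1-13s^2/N$ for which the following holds. Either the formulation has no solution, or it has a solution whose flow $h$ satisfies*

$$G(h,\omega_0)\ge\frac1{1600}\qquad\text{and}\qquad\|h-h^*\|_1>\frac13$$

*for every equilibrium flow $h^*$ of $\omega_0$.*

*Proof* For a state $\sigma$ and a nonempty subset $Y$ of its spare set, let

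$$\gamma(\sigma,Y)=\inf\big\{L\big(x,c^{\sigma,Y}(h(x))\big):h(x)\in B_\sigma\big\},$$

with $\inf\emptyset=+\infty$. There are finitely many such pairs. Let $\gamma$ be the least of these values. Fix a pair $(\sigma,Y)$ with value $\gamma$, choosing one whose infimum is attained if that is possible. Let $\tau$ be its successor.

Take $\mu$ and $\nu$ from Lemma 2.1 on the spare set of $\tau$. The scenarios of our instance are the sets $Z$ in the support of $\mu$, with probabilities $\mu(Z)$ and the travel times of Lemma 2.2. The scenario $\omega_0$ is $Z=\emptyset$. It has the stated probability because $g+1>N/5$.

We first show that, if a solution exists, then some solution has its flow outside $B_\tau$. On $B_\sigma$ the costs do not depend on the scenario, so

$$f(x)=L\big(x,c^{\sigma,Y}(h(x))\big)\quad\text{if }h(x)\in B_\sigma. \tag{7}$$

Now let $h(x)\in B_\tau$. Each term $L_S$ depends on $Z$ only through $Z\cap S$. By Lemma 2.1,

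$$f(x)\ \ge\ E_\mu L\big(x,c^{\tau,Z}(h(x))\big)\ =\ E_\nu L\big(x,c^{\tau,Z}(h(x))\big)\ \ge\ \gamma. \tag{8}$$

The last inequality holds term by term, because $Z\ne\emptyset$ under $\nu$ and $\gamma(\tau,Z)\ge\gamma$.

Suppose that this $x$ is a solution. By (7) and (8), $f(x)=\gamma$, and $\gamma$ is finite. Hence $L(x,c^{\tau,Z}(h(x)))=\gamma$ for every $Z$ in the support of $\nu$. So some pair has value $\gamma$ with its infimum attained. By our choice, the infimum for $(\sigma,Y)$ is attained too. By (7), a point attaining it is a solution. Its flow lies in $B_\sigma$, and thus outside $B_\tau$.

It remains to estimate the error outside $B_\tau$. Write $\tau=(\ell+1;Q_1,Q_2,Q_3)$ and $C=C(\cdot,\omega_0)$. Choose $h^*\ge0$ with $e_\tau(h^*)=0$. Let $h\ge0$ satisfy $e_\tau(h)>0$ and $|\eta|\le1/30$, where $\eta=H-6$. Put

$$\theta=\min\Big\{1,\frac1{3e_\tau(h)}\Big\},\qquad \tilde h=h^*+\theta(h-h^*)\in B_\tau,\qquad z_j=\tilde h(Q_j)-j.$$

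Separable times make $C$ a monotone map. Together with (6), this gives

$$(C(h)-13\cdot\mathbf 1)^T(h-h^*)\ge(C(\tilde h)-13\cdot\mathbf 1)^T(h-h^*)=\theta^{-1}\sum_jz_j^2\ge\sum_jz_j^2.$$

The least route cost $c_{\min}$ at $h$ satisfies $|c_{\min}-13|\le12$. Therefore

$$\sum_rh_r(C_r(h)-c_{\min})\ge(C(h)-c_{\min}\mathbf 1)^T(h-h^*)\ge\sum_jz_j^2-12|\eta|. \tag{9}$$

The flow of $\tilde h$ outside $Q_1\cup Q_2\cup Q_3$ is $\theta\eta-\sum_jz_j$. Hence

$$\min\{e_\tau(h),\tfrac13\}=e_\tau(\tilde h)\le2\sum_j|z_j|+|\eta|. \tag{10}$$

Taking $\eta=0$ in (9) and (10) shows that every equilibrium flow has $e_\tau=0$. Consequently, any flow $h$ is at $\ell_1$ distance at least $e_\tau(h)$ from every equilibrium flow.

If $e_\tau(h)>1/3$, then (10) gives $\sum_j|z_j|\ge3/20$, and so $\sum_jz_j^2\ge3/400$. By (9), $12G(h,\omega_0)\ge3/400$. In the remaining case $|\eta|>1/30$, we have $G(h,\omega_0)>1/30$ directly. □

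**Remark 2.1** The theorem cannot assert that all solutions are wrong, since $L\equiv0$ is allowed. However, adding a tie-breaking term of order $s$ to $L$ does not help, because the result is again a formulation of order $s$.

The matching result holds for an arbitrary SNCP of dimension $n\ge2$. Let $T_s$ be the Chebyshev polynomial of degree $s$. For $\delta>0$, put

$$\beta=T_s\Big(\frac{n+1}{n-1}\Big),\qquad q(z)=1-\frac1\beta T_s\Big(\frac{n+1-2z}{n-1}\Big),$$

$$f(x)=E\Big[q\Big(\sum_{j=1}^n\min\big\{1,\ |\min(x_j,F_j(x,\omega))|/\delta\big\}\Big)\Big]. \tag{11}$$

When $q$ is expanded, each term involves at most $s$ components of $F$.

**Theorem 2.2** *Suppose that $x^*$ solves (1) for a scenario $\omega_0$ of probability at least $1-\varepsilon$, where $\varepsilon<s^2/(n-1+2s^2)$. Let $f$ be given by (11). Then every $x\ge0$ with $f(x)\le f(x^*)$ satisfies*

$$\|\min(x,F(x,\omega_0))\|_\infty<\delta.$$

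*Proof* The function $q$ increases from 0 to $1-1/\beta$ on $[0,1]$. On $[1,n]$ it takes values in $[1-1/\beta,1+1/\beta]$. Hence $f(x^*)\le\varepsilon(1+1/\beta)$. If the conclusion fails at $x$, then $f(x)\ge(1-\varepsilon)(1-1/\beta)$. These inequalities give $2\varepsilon\ge1-1/\beta$.

The polynomial $T_s$ is convex on $[1,\infty)$, with $T_s(1)=1$ and $T_s'(1)=s^2$. Thus $\beta\ge1+2s^2/(n-1)$. It follows that $\varepsilon\ge s^2/(n-1+2s^2)$, a contradiction. □

**Corollary 2.1** *For all $N,s\ge1$,*

$$\frac{s^2}{N+2s^2}\ \le\ \varepsilon_s(N)\ \le\ \frac{13s^2}{N}.$$

*Proof* The upper bound is trivial if $N<10s^2$, and otherwise follows from Theorem 2.1.

For the lower bound, apply Theorem 2.2 to (2), with $n=N+1$ and $\delta<1/(2N)$. Let $f(x)\le f(x^*)$, and evaluate all costs in $\omega_0$. Then $H>6-\delta$, so some route has $h_r\ge\delta$. For this route, $u>C_r-\delta>\delta$. It follows that $|H-6|<\delta$.

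All routes satisfy $C_r>u-\delta$, and each has either $h_r<\delta$ or $C_r<u+\delta$. Hence $G(h,\omega_0)\le(24N+15)\delta$, which can be made arbitrarily small. The same inequalities show that the level set $\{f\le f(x^*)\}$ is bounded. Since $f$ is continuous, a solution exists. □

## 3 Solution Set of ERM with NCP Functions

For residuals built from NCP functions, we can locate all solutions. We can also use small networks in which every path is available.

### 3.1 Rare Events on a Small Network

**Definition 3.1** A *monotone NCP residual* is a continuous function $\rho:\mathbb R_+\times\mathbb R\to\mathbb R_+$ with two properties. First, $\rho(a,b)=0$ exactly when $b\ge0$ and $ab=0$. Second, $\rho(a,\cdot)$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

The functions $\phi_1^2,\phi_2^2,\phi_3^2$ are examples. Given monotone NCP residuals $\rho_0,\dots,\rho_N$ and an exponent $p>0$, consider

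$$f(h,u)=E\Big[\Big(\rho_0(u,H-d)+\sum_r\rho_r(h_r,C_r(h,\omega)-u)\Big)^p\Big],\qquad h\ge0,\ u\ge0. \tag{12}$$

Problem (3) has $p=1$. The expected Euclidean norm of the residual has $p=1/2$.

Let $W_k$ be the network with three parallel branches, each consisting of a *main link* followed by $k$ pairs of parallel *side links* in series. It has $6k+3$ links and $N=3\cdot2^k$ paths, all of which are available.

**Theorem 3.1** *Let $k\ge2$, $d=8$ and $\varepsilon=2^{(1-k)p}=(6/N)^p$. For every objective (12) on $W_k$, there is an instance with the following properties.*

(i) *There are two scenarios, of probabilities $1-\varepsilon$ and $\varepsilon$, which differ on one link. All link times are affine, with coefficients in $[0,17]$.*

(ii) *The first scenario has a unique equilibrium flow $h^*$. Every EV solution satisfies $\|h-h^*\|_1\le240\varepsilon$.*

(iii) *There is a point $\hat x$ such that $f(h,u)\ge2^pf(\hat x)>0$ whenever $\|h-h^*\|_1\le1$. In particular, every minimizer of (12) satisfies $\|h-h^*\|_1>d/8$.*

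*Proof* Let

$$\gamma=\min_{1\le r\le N}\min\Big\{\min_{3\le a\le5}\rho_r(a,1),\ \min_{0\le a\le1}\rho_r(a,-1)\Big\}>0.$$

We number the branches, select a route $r_j$ in branch $j$, and define numbers $y,w$ and a point $\hat x=(\hat h,\hat u)$. The flow $\hat h$ vanishes outside $r_1,r_2,r_3$.

*Case 1:* $\gamma=\rho_r(a,1)$ with $3\le a\le5$. Take $r_3=r$, and set

$$y=a,\quad w=17-\tfrac a8,\quad (\hat h_{r_1},\hat h_{r_2},\hat h_{r_3})=(4-\tfrac a2,\,4-\tfrac a2,\,y),\quad \hat u=w-1.$$

*Case 2:* $\gamma=\rho_r(a,-1)$ with $0\le a\le1$. Take $r_1=r$, and set

$$y=4-2a,\quad w=16+\tfrac a4,\quad (\hat h_{r_1},\hat h_{r_2},\hat h_{r_3})=(a,\,4+a,\,y),\quad \hat u=w.$$

In both cases $2\le y\le5$ and $16\le w\le133/8$.

The main links of branches 1 and 2 have time $15+v/4$. In these branches, a side link has time 0 if it lies on $r_1$ or $r_2$, and time 1 otherwise. The side links of branch 3 have time 0. Its main link has time

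$$w+\xi(v-y), \tag{13}$$

where $\xi=0$ in the first scenario and $\xi=3$ in the second. This proves (i).

Let $v_j$ be the flow in branch $j$. At an equilibrium of the first scenario or of the EV problem, no side link of time 1 is used, and $v_1=v_2$. In the first scenario, $v_3>0$ would give $C_{r_1}<16\le w$, which is impossible. Hence $h^*$ puts flow 4 on each of $r_1$ and $r_2$. The mean of (13) is at least $16-15\varepsilon$. So an EV solution with $v_3>0$ has $v_1=v_2\ge4-60\varepsilon$. Its distance from $h^*$ is $2v_3\le240\varepsilon$, which proves (ii).

At $\hat x$, the two scenarios give the same costs and the demand is met. The route $r$ contributes $\gamma$ to the sum in (12). The other two selected routes cost $\hat u$. All remaining routes have no flow and cost at least $\hat u$. Thus $f(\hat x)=\gamma^p$.

Now let $\|h-h^*\|_1\le1$. Then $r_1$ and $r_2$ have flows in $[3,5]$ and cost at least $63/4$ in both scenarios. Also $v_3\le1$. So the $2^k$ routes of branch 3 have flows in $[0,1]$, and cost at most $w-3<55/4$ in the second scenario.

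If $u\le59/4$, each of $r_1,r_2$ contributes at least $\gamma$ in both scenarios, and $f\ge(2\gamma)^p$. If $u>59/4$, each route of branch 3 contributes at least $\gamma$ in the second scenario, and $f\ge\varepsilon(2^k\gamma)^p=(2\gamma)^p$. This proves (iii). □

**Remark 3.1** The proof of (iii) works for any random $\xi\in[0,3]$ with $\mathcal P\{\xi\ge23/8\}\ge\varepsilon$. The EV error is then at most $80E[\xi]$. Hence any fixed law with support $[0,3]$, however concentrated near zero, causes the same failure for all large $k$.

### 3.2 Random Demand

We return to (3) with any number of OD pairs. The costs need only satisfy A1, so they may be random, asymmetric and nonadditive. Assume that no demand $d_i$ is almost surely constant. Then the truncated variance

$$V_i=\min_{D\in[0,\bar d_i]}E\big[\min\{c_i/2,\ |D-d_i|\}^2\big]$$

satisfies $0<V_i\le c_i^2/4$. Allowing all real $D$ does not change this minimum. Let $D_i$ be the unique root of $D/N_i=E[(d_i-D)_+]$, and put

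$$m_i=\frac{D_i^2}{N_i}+E[(d_i-D_i)_+^2].$$

The number $D_i$ uniquely minimizes $D^2/N_i+E[(d_i-D)_+^2]$. In particular, $m_i\le\bar d_i^{\,2}/N_i$.

**Theorem 3.2** *Let $\phi=\phi_1$, and let the demands be nonconstant.*

(i) *Suppose that $m_i<V_i$ for every $i$, which holds if $N_i>\bar d_i^{\,2}/V_i$. Then the unique solution of (3) is*

$$u_i=0,\qquad h_r=D_i/N_i\quad(r\in\mathcal R_i). \tag{14}$$

(ii) *Suppose that the costs are deterministic and that each $d_i$ takes values in an interval of length at most $c_i/2$. Then $V_i=\operatorname{Var}d_i$. If $m_i>V_i$ for every $i$, the solutions of (3) are exactly the EV solutions.*

*Proof* Write $f=\sum_if^i$, where

$$f^i=\sum_{r\in\mathcal R_i}E[\min(h_r,C_r-u_i)^2]+E[\min(u_i,H_i-d_i)^2].$$

For each $i$ there are three possibilities.

(a) If $u_i\ge c_i/2$, the last term is at least $E[\min\{c_i/2,|H_i-d_i|\}^2]\ge V_i$.

(b) If $u_i<c_i/2$ and some $r\in\mathcal R_i$ has $h_r\ge c_i/2$, then $f^i\ge c_i^2/4\ge V_i$.

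(c) Otherwise $h_r<c_i/2<C_r-u_i$ for all $r\in\mathcal R_i$, and

$$f^i=\sum_{r\in\mathcal R_i}h_r^2+E[(d_i-H_i)_+^2]+E[\min\{u_i,(H_i-d_i)_+\}^2]\ \ge\ m_i. \tag{15}$$

The inequality uses $\sum_rh_r^2\ge H_i^2/N_i$.

For (i), these bounds give $f^i\ge m_i$. Equality requires case (c), equal route flows, $H_i=D_i$, and a zero last term in (15). Moreover $\mathcal P\{d_i<D_i\}>0$, since otherwise $m_i\ge E[(d_i-D_i)^2]\ge V_i$. Hence equality also requires $u_i=0$. Conversely, the point (14) has $h_r^2\le m_i<c_i^2/4$. It therefore falls under (c) and gives $f^i=m_i$ for every $i$.

For (ii), the truncation in $V_i$ is inactive when $D$ lies in the given interval. Moving any other $D$ to the nearest endpoint does not increase the truncated expectation. That endpoint differs from $E[d_i]$, because $d_i$ is nonconstant. So $V_i=\operatorname{Var}d_i\le c_i^2/16$, and the minimum is attained only at $D=E[d_i]$.

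Cases (b) and (c) now give $f^i>V_i$. In case (a), $f^i=V_i$ requires that $H_i=E[d_i]$ and that all route terms vanish. Thus $f\ge\sum_iV_i$, with equality only at EV solutions. An EV solution exists by Remark 1.1. Every EV solution has $H_i=E[d_i]$ and $u_i\ge c_i$, so it attains equality. □

Part (ii) shows that the threshold $m_i<V_i$ cannot be improved in general. In its setting, with one OD pair, ERM agrees with EV on one side of the threshold and ignores the costs on the other.

**Example 3.1** One OD pair is joined by a motorway and by a one-way grid of $4\times4$ blocks, so $N=1+70$. The demand is uniform on $[1/2,3/2]$. The motorway costs 2 and every other route costs 200. In every scenario, the equilibrium uses only the motorway.

Here $V=1/12$ and $N>\bar d^{\,2}/V=27$. By Theorem 3.2, ERM provides the total flow $D\approx1.308$. Its reliability is about $0.81$, compared with $0.5$ for EV. Yet it sends only $1/71$ of the flow along the motorway, and it predicts a least travel cost of zero.

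**Corollary 3.1** *Let the demands be nonconstant, let $\phi$ be one of $\phi_1,\phi_2,\phi_3$, and choose $\alpha>0$ with $|\phi|\ge\alpha|\phi_1|$, as in [3, (4)]. Suppose that all route costs are at most $\bar c$ at the flow $h_r=\bar d_i/N_i$. Put*

$$\eta=\frac{1+\bar c}{\alpha}\Big(\sum_i\frac{\bar d_i^{\,2}}{N_i}\Big)^{1/2}.$$

*If $\eta^2<\min_iV_i$, every solution of (3) satisfies*

$$\|h\|_2\le\eta,\qquad E[(d_i-H_i)_+^2]\le\eta^2,\qquad u_i\le\frac{c_i\eta}{2\sqrt{V_i}}.$$

*Proof* For $a,b\ge0$ we have $0\le\phi(a,b)\le a(1+b)$. Evaluating (3) at the stated flow with $u=0$ bounds the optimal value by $\alpha^2\eta^2$. So every solution has $\sum_if^i\le\eta^2$, with $f^i$ as in the preceding proof. Case (c) then holds for every $i$, and (15) gives the first two bounds. The last two terms in (15) add up to at least

$$E[\min\{u_i,|H_i-d_i|\}^2]\ge(2u_i/c_i)^2V_i,$$

which gives the third bound. □

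Thus any $M$ routes carry at most $\eta\sqrt M$ in total, however cheap they are.

**Remark 3.2** The numerical example in [3] has few routes and wide demand ranges, so it falls under neither part of Theorem 3.2. The theorem shows that high reliability of an ERM solution is not evidence that it is near an equilibrium.

## 4 Evaluation of Other Formulations

The admissible instances of Sect. 2 cause no difficulty for formulations that compare all routes at once.

**Proposition 4.1** *Suppose that an admissible instance has a scenario $\omega_0$ of probability $1-\varepsilon>0$. Then*

$$G(h,\omega_0)\le\frac{138\,\varepsilon}{1-\varepsilon}$$

*in each of the following cases.*

(i) *$h$ is an EV flow.*

(ii) *$h$ minimizes $E[G(h,\omega)]$ subject to $h\ge0$ and $H=6$.*

(iii) *$C(\cdot,\omega)\ge C(\cdot,\omega_0)$ for every $\omega$, and $(h,u)$ minimizes (12) subject to $H=6$, with $p=1$ and $\rho_r(a,b)=ab_++6(-b)_+$.*

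*Proof* If $h$ and $h'$ both have total flow 6, then $|C(h,\omega)^T(h-h')|\le6\cdot23=138$. In case (i), $E[C(h,\omega)]^T(h-h')\le0$ for all such $h'$. Separating $\omega_0$ and maximizing over $h'$ gives the claim.

In cases (ii) and (iii), an equilibrium of $\omega_0$ has residual zero in that scenario and at most 138 in every other scenario. So the optimal value is at most $138\varepsilon$. In both cases the residual is at least $G(h,\omega)$. For (iii), this follows from

$$G(h,\omega)\le\sum_rh_r(C_r-u)_++6\big(u-\min_rC_r\big)_+.$$

Hence $(1-\varepsilon)G(h,\omega_0)\le138\varepsilon$. □

Reliability can also be obtained without ignoring the costs. Consider any network with separable travel times, where $E[t_a(v,\omega)]<\infty$ for every $v$. Choose prices $K_i>0$, and add the classical newsvendor shortage penalty to the Beckmann potential [18]:

$$\Psi(h,\omega)=\sum_a\int_0^{v_a}t_a(z,\omega)\,dz+\sum_iK_i(d_i(\omega)-H_i)_+.$$

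Minimizing $E[\Psi]$ over $h\ge0$ is a convex problem. It is ERM for the residual $\Psi(h,\omega)-\min_{h'\ge0}\Psi(h',\omega)$, whose second term need not be computed.

**Proposition 4.2** *The function $E[\Psi]$ has a minimizer. Every minimizer $h$ has the following properties.*

(i) *Let $\bar u_i=\min_{r\in\mathcal R_i}E[C_r(h,\omega)]$. Every used route of OD pair $i$ has mean cost $\bar u_i$. Moreover $H_i\le\bar d_i$, and the reliability is at least $1-\sum_i\bar u_i/K_i$.*

(ii) *Let $(h^*,u^*)$ be an equilibrium of a scenario $\omega_0$ of probability $1-\varepsilon>0$, with $u_i^*\le K_i$ for all $i$. Suppose that $t_a(\cdot,\omega_0)$ has slope at least $\beta_a\ge0$, and that $\Psi(h^*,\omega)\le\bar\Psi$ for all $\omega$. Then*

$$\sum_a\beta_a(v_a-v_a^*)^2\le\frac{2\varepsilon\bar\Psi}{1-\varepsilon}.$$

*Proof* The objective is continuous and at least $\sum_ic_iH_i$, so a minimizer exists. Shifting flow between routes of one OD pair leaves the penalty unchanged. Hence the used routes have the least mean cost. If $H_i>\bar d_i$, removing flow would lower the objective. The right derivative with respect to $h_r$, for $r\in\mathcal R_i$, is

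$$E[C_r(h,\omega)]-K_i\,\mathcal P\{d_i>H_i\}\ge0.$$

Thus $\mathcal P\{d_i>H_i\}\le\bar u_i/K_i$, and the union bound proves (i).

For (ii), convexity and the equilibrium conditions give

$$\begin{aligned}\Psi(h,\omega_0)-\Psi(h^*,\omega_0)\ge{}&\frac12\sum_a\beta_a(v_a-v_a^*)^2\\&+\sum_i\big[u_i^*(H_i-d_i(\omega_0))+K_i(d_i(\omega_0)-H_i)_+\big].\end{aligned}$$

The last sum is nonnegative. Since $h$ is optimal and $\Psi\ge0$, the left side is at most $\varepsilon\bar\Psi/(1-\varepsilon)$. □

Since $H_i\le\bar d_i$, the costs $\bar u_i$ are bounded independently of the prices. Large enough prices therefore give any reliability below one. For $\bar\Psi$, one may take a bound on the total travel time of $h^*$ plus $\sum_iK_i\bar d_i$. Higher prices thus improve reliability and weaken the distance bound, but neither estimate involves the number of routes.

For a planner, these results mean that the number of available routes is a parameter of an NCP-based ERM model, and that it can determine the solution. A different NCP function can remove the dependence on $N$ when the rare scenarios only add delay, but no choice removes it in general. When there are many routes, a gap function or a potential gives guarantees that a sum of route residuals cannot.
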